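# A Short Proof of the Learning Rates of the Lasso-type SVM with Sparse Multi-Kernel Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the excess risk and estimation bounds of Lv, Wang, Liu and Liu for the sparse multi-kernel support vector machine (SVM). One deviation inequality, obtained by shifting a Gaussian integral, controls both the hinge loss and the empirical norms in the penalty. Talagrand's concentration inequality, chaining and peeling are not used, and all constants are explicit. The sup-norm condition and both conditions on the number of kernels turn out to be unnecessary. Two points in the printed statement need care, and we show by examples that the statement is false without the readings adopted here.

## 1 Introduction

A multi-kernel SVM builds a classifier $f=f_1+\dots+f_M$ from $M$ reproducing kernel Hilbert spaces (RKHS's). The number $M$ may exceed the sample size $n$, so one assumes that the best classifier $f^*$ uses only a small set $S$ of the kernels. Lv, Wang, Liu and Liu [9] studied a Lasso-type estimator for this problem. Their main result, Theorem 1 of [9], bounds its excess hinge risk by the complexities of the kernels in $S$, with only logarithmic dependence on $M$.

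The proof in [9] imports two results of Koltchinskii and Yuan [6]: a comparison of empirical and population norms, and a bound on a weighted Rademacher process. It then applies Talagrand's concentration inequality twice and peels over a grid of two radii. The peeling leaves a remainder $e^{-M}$, which is treated as a separate case.

The contribution of this paper is a proof that needs none of these steps. It rests on three observations.

1. Each RKHS has a natural Hilbert norm in which the weighted Rademacher process is the length of one random vector. A Gaussian integral bounds the exponential moment of this length directly.
2. Symmetrization and contraction preserve exponential moments. The same bound therefore handles the hinge loss and the squares that make up the empirical norms.
3. The objective is convex, so the loss has to be controlled at only one radius.

The techniques are known individually and are credited in Section 3.3. The complete proof is in the Appendix and quotes no theorem on empirical processes.

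**Notations.** The pairs $Z_i=(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$, and $\rho_X$ is the law of $X$. Expectation and sample average are written $P$ and $P_n$. We put $\|h\|_q^q=P|h|^q$ and $\|h\|_n^2=P_nh^2$. The Euclidean norm is $|\cdot|$, $a\wedge b=\min\{a,b\}$, and $[M]=\{1,\dots,M\}$.

## 2 Preliminaries and Algorithms

Fix $M\ge2$ and $A\ge1$. For $m\in[M]$, let $K_m$ be a measurable kernel with $K_m(x,x)\le1$ and separable RKHS $\mathcal H_m$. Then $\|h\|_\infty\le\|h\|_{K_m}$. By the spectral theorem, $\mathcal H_m$ has an orthonormal basis $(h_\ell)$ that is also orthogonal in $L_2(\rho_X)$. The numbers $\mu^{(m)}_\ell=\|h_\ell\|_2^2\in[0,1]$ are the eigenvalues of $K_m$.

The complexity $\epsilon_m=\epsilon(K_m)$ is the smallest $\epsilon\ge\sqrt{A\log M/n}$ such that

$$\Big(\frac1n\sum_{\ell\ge1}\mu^{(m)}_\ell\wedge\delta^2\Big)^{1/2}\le\epsilon\delta+\epsilon^2\qquad\text{for all }\delta\in(0,1].\tag{1}$$

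Taking $\delta=\epsilon_m\wedge1$, we obtain the only two properties of $\epsilon_m$ that the proof uses:

$$n\epsilon_m^2\ge A\log M,\qquad \sum_{\ell\ge1}\mu_\ell^{(m)}\wedge\epsilon_m^2\le4n\epsilon_m^4.\tag{2}$$

We write $f$ both for a tuple $(f_1,\dots,f_M)$ with $f_m\in\mathcal H_m$ and for the function $\sum_mf_m$. Let $\mathbb B^M$ be the set of tuples with $\|f_m\|_{K_m}\le1$ for all $m$. Given parameters $\lambda_m,\gamma_m>0$ and a set $T\subseteq[M]$, define

$$\hat N_m(h)=\sqrt{\|h\|_n^2+\gamma_m\|h\|_{K_m}^2},\qquad I_T(f)=\sum_{m\in T}\lambda_m\hat N_m(f_m),$$

$$N_m(h)=\sqrt{\|h\|_2^2+\epsilon_m^2\|h\|_{K_m}^2},\qquad J_T(f)=\sum_{m\in T}\lambda_mN_m(f_m).$$

The subscript is omitted when $T=[M]$.

Let $\phi(t)=(1-t)_+$, $\mathcal E(f)=P\phi(Yf(X))$ and $\mathcal E_n(f)=P_n\phi(Yf(X))$. The estimator of [9], whose penalty goes back to [10], is any measurable minimizer

$$\hat f\in\arg\min_{f\in\mathbb B^M}\ \{\mathcal E_n(f)+I(f)\}.\tag{3}$$

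The target is a risk minimizer $f^*\in\mathbb B^M$ with $f_m^*=0$ for $m\notin S$.

## 3 Main Results

We need two of the four assumptions in [9], and we keep their labels.

**Assumption A** (Bernstein condition). For some $c_0>0$ and $\kappa\ge1$,

$$\mathcal E(f)-\mathcal E(f^*)\ge c_0\|f-f^*\|_2^{2\kappa}\qquad\text{for all }f\in\mathbb B^M.$$

Let $\mathcal F_S^b=\{f\in\mathbb B^M: J(f-f^*)\le bJ_S(f-f^*)\}$. As in the proof in [9], we take $b=16C_0^2$, where $C_0$ is the constant in Theorem 1. Let $\Gamma(S;\rho_X)$ be the supremum of all $t\ge0$ such that

$$t\sum_{m\in S}\|f_m-f_m^*\|_2^2\le\|f-f^*\|_2^2\qquad\text{for all }f\in\mathcal F_S^b.$$

**Assumption D** (Correlation condition). $\Gamma(S;\rho_X)>0$.

### 3.1 Oracle Rates

Put $c=c_0\wedge1$, $\Gamma=\Gamma(S;\rho_X)\wedge1$ and $\Lambda=(\sum_{m\in S}\lambda_m^2)^{1/2}$.

**Theorem 1.** *Let $C_0,C_1\ge500$, and let Assumptions A and D hold. Suppose that $\lambda_m\ge4C_0C_1\epsilon_m$ and $\gamma_m\ge4\epsilon_m^2/C_0^2$ for every $m\in[M]$. Then, with probability at least $1-3M^{-A}$,*

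$$c_0\|\hat f-f^*\|_2^{2\kappa}\le\mathcal E(\hat f)-\mathcal E(f^*)\le r_0:=\max\Big\{\Big(\frac{200\,\Lambda}{c^{1/(2\kappa)}\sqrt\Gamma}\Big)^{\frac{2\kappa}{2\kappa-1}},\ 32\sum_{m\in S}\lambda_m\sqrt{\gamma_m}\Big\}.\tag{4}$$

*If also $C_0\ge36/c_0$, the same statement holds with $r_0$ replaced by*

$$\max\Big\{\Big(\frac{4\sqrt{2c_0}\,C_0}{\Gamma(S;\rho_X)}\Big)^{\frac{2\kappa}{2\kappa-1}}\Big(\sum_{m\in S}\lambda_m^2\Big)^{\frac{\kappa}{2\kappa-1}},\ 32\sum_{m\in S}\lambda_m\sqrt{\gamma_m}\Big\}.\tag{5}$$

Expression (5) is exactly the bound in Theorem 1 of [9]. There the probability is $1-4M^{-A}$, and $C_0,C_1$ are unspecified. Three hypotheses used in [9] are absent here:

- the sup-norm condition $\|h\|_\infty\le c_2\|h\|_2^{1-\tau_m}\|h\|_{K_m}^{\tau_m}$ (Assumption C);
- the condition $2M\epsilon_m\le e^M$;
- the condition $\log M\ge2\log\log n$, which enters through Lemma 1 there.

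The bound (4) also has $\sqrt\Gamma$ in place of $\Gamma$. The proof applies unchanged to any convex 1-Lipschitz loss.

**Remark** (two points in the printed statement).

(i) In [9], both $c_0$ and $C_0$ are called universal constants. The bound (5) decreases with $c_0$, although Assumption A then becomes weaker. Hence $C_0$ must be chosen after $c_0$. Example 1 shows that our requirement $C_0\ge36/c_0$ is necessary up to a numerical factor. The bound (4) has no such requirement.

(ii) In [9], the sum in (1) is printed with upper limit $n$. Both versions occur in [6, Sections 1.1 and 1.3], and they agree for kernels of rank at most $n$. In general the full sum is needed: Example 2 shows that the theorem is false with the truncated sum, even under Assumption C.

The rates announced in [9] follow.

**Corollary 1.** *In Theorem 1, suppose that the ordered eigenvalues satisfy $\mu_\ell^{(m)}\le c_1\ell^{-1/\tau}$ for some $\tau\in(0,1)$. Let $\lambda_m$ and $\sqrt{\gamma_m}$ be of order $\epsilon_m$. Put $s=|S|$, and assume $\xi:=n^{-1/(1+\tau)}+\log M/n\le1$. Then*

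$$r_0=O\Big(\frac s\Gamma\,\xi^{\frac\kappa{2\kappa-1}}\Big).$$

*Proof.* Splitting the sum at $\ell=\delta^{-2\tau}$ bounds the left side of (1) by $Cn^{-1/2}\delta^{1-\tau}$, where $C=C(c_1,\tau)$. The right side is at least $\epsilon^{1+\tau}\delta^{1-\tau}$. Hence $\epsilon_m^2=O(\xi)$. Substitute this in (4) and use $\kappa/(2\kappa-1)\le1$. $\square$

### 3.2 Relative Classification Error

Let $\mathcal R$ denote the misclassification probability and $f_c$ the Bayes classifier. Zhang's inequality [14] states that $\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\mathcal E(f)-\mathcal E(f_c)$ for every measurable $f$. Thus, with probability at least $1-3M^{-A}$,

$$\mathcal R(\operatorname{sgn}\hat f)-\mathcal R(f_c)\le r_0+\mathcal E(f^*)-\mathcal E(f_c).$$

This gives Theorem 2 of [9] under the weaker hypotheses above.

### 3.3 Related Work

We know of no earlier proof of the theorem other than the one in [9]. The closest arguments and the sources of our ideas are as follows.

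**I. Multiple kernel learning.** Koltchinskii and Yuan [6] treat losses of quadratic type. The quantity $\epsilon_m$ is theirs, and our Lemmas 1 and 2 are versions of their norm comparison and Rademacher bound. Their analysis uses Talagrand's inequality. Lv, Lin, Lian and Huang [8] treat the quantile loss. Haris, Simon and Shojaie [5] treat differentiable losses with fixed covariates under entropy conditions.

**II. High-dimensional learning with convex losses.** Moving along the segment from the target to the estimator, so that one radius suffices, is a device of van de Geer [12]. It is the homogeneity argument of Chinot, Lecué and Lerasle [4] and of Chinot [3]. Oracle inequalities for $\ell_1$-penalized hinge-type losses over a finite dictionary appear in [11, 13].

**III. Exponential moments.** The Gaussian shift in Lemma 2 is the PAC-Bayesian method of Catoni and Giulini [2], written without relative entropy. Zhivotovskiy [15] uses this method in place of chaining for random matrices and vectors. The symmetrization and contraction inequalities are classical [7, Lemma 6.3 and Theorem 4.12], and we reprove the cases we need. Contraction is also a standard way to compare empirical and population norms [1].

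The table compares the two proofs.

| Step | Proof in [9] | This paper |
|---|---|---|
| Rademacher process of one kernel | quoted from [6] | one Gaussian integral |
| Hinge loss process | symmetrization, contraction, Talagrand's inequality twice, Assumption C | symmetrization, contraction, Markov's inequality |
| Norm comparison | quoted from [6] | special case of the previous row |
| Localization | peeling in two radii, separate case for $e^{-M}$ | one point on a segment |

## 4 Two Examples

These examples justify the Remark in Section 3.1. They play no part in the proof of Theorem 1. In both, $A,C_0,C_1$ are arbitrary fixed constants, $M=n\to\infty$ and $\gamma_m=4\epsilon_m^2/C_0^2$. Also $K_1\equiv1$, $Y$ is independent of $X$, $S=\{1\}$ and $f^*=(1,0,\dots,0)$. We write $\bar Y=P_nY$.

**Example 1** (the bound (5) fails if $C_0<1/(16c_0)$). Fix $\lambda\in(0,1)$. Let $K_m=0$ for $m\ge2$, let every $\lambda_m$ equal $\lambda$, and let $\mathbb EY=\lambda/2$.

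A constant $a\in[-1,1]$ has excess risk $\frac\lambda2(1-a)\ge\frac\lambda4(1-a)^2$. So for large $n$ all hypotheses of [9] hold, with $\kappa=1$, $c_0=\lambda/4$ and $\Gamma=1$.

The objective is $1-a\bar Y+\lambda\sqrt{1+\gamma_1}\,|a|$. With probability tending to one, $|\bar Y|<\lambda$. Then $\hat f=0$ and the excess risk is $\lambda/2$. But (5) tends to $8C_0^2\lambda^3$, which is smaller than $\lambda/2$ when $C_0<1/(16c_0)$.

**Example 2** (the sum in (1) cannot be truncated at $n$). Let $X$ be uniform on $n^3$ points, let $\mathbb EY=1/4$, and let $K_m(x,x')=n^{-1/2}\mathbf 1\{x=x'\}$ for $m\ge2$. For these $m$, viewing $h$ as a vector, we have $\|h\|_{K_m}=n^{1/4}|h|$ and $\|h\|_2=n^{-3/2}|h|$. The truncated sum gives $\epsilon_m=\sqrt{A\log n/n}$ for all $m$ and all large $n$. Take $\lambda_m=4C_0C_1\epsilon_m$.

The hypotheses hold with fixed constants:

- Assumption C holds with $c_2=1$ and $\tau_m=6/7$.
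- For $f\in\mathbb B^M$ and $g=f-f^*$, the excess risk is at least $\|g\|_1/4$, and $\|g\|_3\le3$. Since $\|g\|_2^4\le\|g\|_1\|g\|_3^3$, Assumption A holds with $\kappa=2$ and $c_0=1/108$.
- For $m\ge2$ we have $\|g_m\|_2\le n^{-7/4}N_m(g_m)/\epsilon_m$. Hence $\sum_{m\ge2}\|g_m\|_2\le o(1)\|g_1\|_2$ uniformly on $\mathcal F_S^b$, and $\Gamma\to1$.

Thus (5) tends to zero. We show that the excess risk does not.

With probability tending to one, the $X_i$ are distinct and $0\le\bar Y\le1/3$. Put $\beta=\lambda_2\sqrt{1+n^{3/2}\gamma_2}$, which tends to zero. Write $f=a+h$, where $a=f_1$. Then $I(f)\ge\beta\|h\|_n$.

For large $n$, the weights $w_i=\beta(1-aY_i)/\|Y-a\|_n$ lie in $[0,1]$ and have empirical norm $\beta$. Using $\phi(u)\ge w_i(1-u)$ and the Cauchy–Schwarz inequality, we get

$$\mathcal E_n(f)+I(f)\ge\beta\|Y-a\|_n.$$

The tuple with $f_1=0$ and $f_m=\frac1{n-1}\sum_iY_i\mathbf 1_{\{X_i\}}$ for $m\ge2$ is feasible and has objective value $\beta$. Hence $\|Y-\hat f_1\|_n\le1$, which gives $\hat f_1\le2\bar Y\le2/3$. Since $\sum_{m\ge2}\|\hat f_m\|_2\le n^{-3/4}$, the excess risk is at least $1/12-o(1)$.

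## 5 Conclusion

The oracle rates of the sparse multi-kernel SVM follow from convexity and one exponential moment bound. Besides bounded kernels, the argument needs only the Bernstein and correlation conditions, and it yields explicit constants.

## Appendix

**Plan of the proofs.** We first state one deviation inequality, Proposition 1. Applied to squares, it gives the norm comparison. Applied once to the hinge loss, it then gives Theorem 1. The proposition itself is proved in Appendix B.

We assume throughout that $p:=A\log M\ge1$. Otherwise $3M^{-A}>1$ and there is nothing to prove. All suprema below are measurable by separability.

## Appendix A: Proofs

**Proposition 1.** *Let $L,\Delta>0$. Let $\mathcal G$ be a nonempty, nonrandom set of tuples satisfying $\sum_m\epsilon_mN_m(g_m)\le\Delta$. Let $\varphi(z,u)$ be measurable in $z=(x,y)$ and $L$-Lipschitz in $u$, with $\varphi(z,0)=0$. Put $\varphi_g(z)=\varphi(z,g(x))$. Then, with probability at least $1-M^{-A-1}$,*

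$$\sup_{g\in\mathcal G}\,(P-P_n)\varphi_g\le18L\Delta.$$

**Lemma 1.** *Let $C_0\ge1$ and $\gamma_m\ge4\epsilon_m^2/C_0^2$ for all $m$. With probability at least $1-2M^{-A}$, for all $m\in[M]$ and $h\in\mathcal H_m$,*

$$N_m(h)\le40C_0\hat N_m(h),\qquad \hat N_m(h)\le51N_m(h)+\sqrt{\gamma_m}\,\|h\|_{K_m}.\tag{6}$$

*Proof.* Fix $m$. Let $\mathcal G$ consist of the tuples that vanish outside coordinate $m$ and whose $m$th entry $h$ satisfies $\|h\|_2^2+72^2\epsilon_m^2\|h\|_{K_m}^2\le1$. Such an $h$ has $N_m(h)\le1$ and $\|h\|_\infty\le(72\epsilon_m)^{-1}$.

Apply Proposition 1 with

$$\varphi(z,u)=\pm\big(u^2\wedge(72\epsilon_m)^{-2}\big),\qquad L=(36\epsilon_m)^{-1},\qquad\Delta=\epsilon_m.$$

Here $\varphi_g=\pm h^2$ and $18L\Delta=1/2$. Take a union bound over $m$ and the two signs, and rescale $h$. With probability at least $1-2M^{-A}$, for all $m$ and $h\in\mathcal H_m$,

$$\big|\|h\|_n^2-\|h\|_2^2\big|\le\tfrac12\big(\|h\|_2^2+72^2\epsilon_m^2\|h\|_{K_m}^2\big).$$

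One direction, together with $\epsilon_m^2\le C_0^2\gamma_m/4$, gives

$$N_m(h)^2\le2\|h\|_n^2+(72^2+1)\epsilon_m^2\|h\|_{K_m}^2\le(40C_0)^2\hat N_m(h)^2.$$

The other direction gives $\|h\|_n\le51N_m(h)$, because $72^2/2<51^2$. Finally, $\hat N_m(h)\le\|h\|_n+\sqrt{\gamma_m}\|h\|_{K_m}$. $\square$

**Proof of Theorem 1.** Write $\mathcal L(g)=\mathcal E(f^*+g)-\mathcal E(f^*)$ and $\hat g=\hat f-f^*$. The first inequality in (4) is Assumption A.

Since $\phi$ is 1-Lipschitz, Assumption A also gives $\mathcal L(\hat g)\le\|\hat g\|_2\le(\mathcal L(\hat g)/c)^{1/(2\kappa)}$. So $\mathcal L(\hat g)\le c^{-1/(2\kappa-1)}$ always. This proves (4) when $\Lambda>1$, and we now assume $\Lambda\le1$.

*Step 1: the event.* Fix $r>r_0$, and define

$$D(g)=\mathcal L(g)+\frac{J(g)}{40C_0},\qquad \mathcal G=\{g:\ f^*+g\in\mathbb B^M,\ D(g)\le r\}.$$

Both terms of $D$ are nonnegative on $\mathcal G$. Hence every $g\in\mathcal G$ satisfies

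$$\sum_m\epsilon_mN_m(g_m)\le \frac{J(g)}{4C_0C_1}\le\frac{10r}{C_1}\le\frac r{50}.$$

Apply Lemma 1, and apply Proposition 1 with $\varphi(z,u)=\phi(y(f^*(x)+u))-\phi(yf^*(x))$ and $L=1$. With probability at least $1-3M^{-A}$, we have both (6) and

$$\mathcal L(g)\le\mathcal E_n(f^*+g)-\mathcal E_n(f^*)+0.36\,r\qquad\text{for all }g\in\mathcal G.\tag{7}$$

We claim that $D(\hat g)\le r$ on this event.

*Step 2: one point on the segment.* Suppose that $D(\hat g)>r$. Since $D(0)=0$, continuity gives $t\in(0,1)$ such that $g=t\hat g$ satisfies $D(g)=r$. As $\mathbb B^M$ is convex, $g\in\mathcal G$. The objective in (3) is convex and is no larger at $\hat f$ than at $f^*$. Therefore

$$\mathcal E_n(f^*+g)-\mathcal E_n(f^*)\le I(f^*)-I(f^*+g)\le2I_S(g)-I(g).$$

The last step uses the triangle inequality on $S$ and $f_m^*=0$ off $S$. Combining this with (6), (7) and $\|g_m\|_{K_m}\le2$, we obtain

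$$r=D(g)\le\mathcal L(g)+I(g)\le0.36\,r+2I_S(g)\le0.36\,r+102J_S(g)+4\sum_{m\in S}\lambda_m\sqrt{\gamma_m}.$$

The last term is at most $r/8$. Thus $0.515\,r\le102J_S(g)$, and so

$$r\le199J_S(g).\tag{8}$$

*Step 3: the contradiction.* By (8) and $C_0\ge500$,

$$J(g)\le40C_0r\le8000C_0J_S(g)\le16C_0^2J_S(g).$$

Hence $f^*+g\in\mathcal F_S^b$. We have $N_m(g_m)\le\|g_m\|_2+2\epsilon_m$ and $\mathcal L(g)\le r$. The Cauchy–Schwarz inequality and Assumptions D and A now give

$$J_S(g)\le\Lambda\Big(\sum_{m\in S}\|g_m\|_2^2\Big)^{1/2}+2\sum_{m\in S}\lambda_m\epsilon_m\le\frac\Lambda{\sqrt\Gamma}\Big(\frac rc\Big)^{\frac1{2\kappa}}+\frac{\Lambda^2}{2C_0C_1}.$$

Since $\Lambda,c,\Gamma\le1$, we have $r>r_0\ge\Lambda^{2\kappa}$. It follows that $\Lambda^2\le\Lambda\Gamma^{-1/2}(r/c)^{1/(2\kappa)}$. So (8) yields

$$r\le\frac{200\,\Lambda}{\sqrt\Gamma}\Big(\frac rc\Big)^{\frac1{2\kappa}}.$$

This implies $r\le r_0$, a contradiction. Hence $\mathbb P(\mathcal L(\hat g)>r)\le3M^{-A}$ for every $r>r_0$. Letting $r\downarrow r_0$ proves (4).

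*The form (5).* Suppose that $\|f_m^*\|_2>0$ for some $m\in S$. Setting this component of $f^*$ to zero gives an element of $\mathcal F_S^b$, which shows that $\Gamma(S;\rho_X)\le1$. Also $\sqrt{c_0}\,c^{1/(2\kappa)}\ge c$ and $4\sqrt2\,cC_0\ge144\sqrt2>200$. Therefore $r_0$ is at most (5).

Otherwise $f^*=0$ almost everywhere. We then apply (4) to the zero tuple with $S=\emptyset$, for which Assumption D is vacuous, and find that the excess risk is zero. $\square$

## Appendix B: Proof of Proposition 1

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. Put

$$R_n(h)=\frac1n\sum_{i=1}^n\sigma_ih(Z_i),\qquad W_m=\frac1{\epsilon_m}\sup\{R_n(h):h\in\mathcal H_m,\ N_m(h)\le1\},$$

where functions of $x$ are regarded as functions of $z=(x,y)$.

**Lemma 2.** *For every $m\in[M]$, $\ \mathbb Ee^{pW_m}\le e^{6p}$.*

*Proof.* Drop the index $m$, and put $k=n\epsilon^2$. By (2), $k\ge p\ge1$. The functions $\tilde h_\ell=h_\ell/\sqrt{\mu_\ell+\epsilon^2}$ form an orthonormal basis for the Hilbert norm $N$. For finite $d\le\dim\mathcal H$, define

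$$U(x)=\epsilon\big(\tilde h_1(x),\dots,\tilde h_d(x)\big),\qquad U=U(X),\qquad V=\sum_{i=1}^n\sigma_iU(X_i).$$

As $d$ increases to $\dim\mathcal H$, the length $|V|$ increases to $kW$.

If $|v|\le1$, then $\langle v,U\rangle=\epsilon h(X)$ for some $h$ with $N(h)\le1$. Such an $h$ has $\epsilon\|h\|_\infty\le1$ and $\|h\|_2\le1$. Together with (2), this gives

$$|U|\le1,\qquad n\mathbb E\langle v,U\rangle^2\le k,\qquad n\mathbb E|U|^2\le n\sum_\ell\frac{\epsilon^2\mu_\ell}{\mu_\ell+\epsilon^2}\le4k^2.\tag{9}$$

Let $\Psi(\theta)=\log\mathbb Ee^{\langle\theta,V\rangle}=n\log\mathbb E\cosh\langle\theta,U\rangle$. Let $G$ be an independent centered Gaussian vector in $\mathbb R^d$ with covariance $k^{-1}\mathrm{Id}$. By Fubini's theorem, the random variable

$$Q=\mathbb E_G\,e^{\langle G,V\rangle-\Psi(G)}$$

has mean one. For $|v|\le1$, shift the Gaussian integral by $v$ and apply Jensen's inequality:

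$$Q=\mathbb E_G\,e^{\langle v+G,V\rangle-\Psi(v+G)-k\langle v,G\rangle-k|v|^2/2}\ \ge\ e^{\langle v,V\rangle-\mathbb E_G\Psi(v+G)-k/2}.$$

By Jensen's inequality again, and then by (9),

$$\mathbb E_G\Psi(v+G)\le n\log\mathbb E\Big[\cosh\langle v,U\rangle\,e^{|U|^2/(2k)}\Big]\le n\,\mathbb E\Big[\langle v,U\rangle^2+\frac{|U|^2}k\Big]\le5k.$$

The middle step uses $\cosh u\le e^{u^2/2}$, then $e^x\le1+2x$ on $[0,1]$, and then $\log(1+x)\le x$.

Taking the supremum over $v$ gives $e^{|V|}\le e^{6k}Q$, so $\mathbb Ee^{|V|}\le e^{6k}$. Monotone convergence yields $\mathbb Ee^{kW}\le e^{6k}$. Since $p\le k$, we conclude that $\mathbb Ee^{pW}\le(\mathbb Ee^{kW})^{p/k}\le e^{6p}$. $\square$

We now prove the proposition. Put $\Xi=\sup_{g\in\mathcal G}(P-P_n)\varphi_g$, and let $t>0$.

*Symmetrization.* Let $(Z_i')$ be an independent copy of the sample. Apply Jensen's inequality, exchange $Z_i$ and $Z_i'$ at random, and use the Cauchy–Schwarz inequality:

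$$\mathbb Ee^{t\Xi}\le\mathbb E\exp\Big(\sup_g\frac tn\sum_i\sigma_i\big(\varphi_g(Z_i')-\varphi_g(Z_i)\big)\Big)\le\mathbb E\exp\Big(2t\sup_gR_n(\varphi_g)\Big).\tag{10}$$

*Contraction.* Let $(u_g),(v_g),(w_g)$ be bounded real families with $|u_g|\le|v_g|$ and $|u_g-u_{g'}|\le|v_g-v_{g'}|$. Put $\alpha_\pm=\sup_g(w_g\pm u_g)$ and $\beta_\pm=\sup_g(w_g\pm v_g)$. Then

$$\max\alpha_\pm=\sup_g(w_g+|u_g|)\le\max\beta_\pm,$$

$$\alpha_++\alpha_-=\sup_{g,g'}\big(w_g+w_{g'}+|u_g-u_{g'}|\big)\le\beta_++\beta_-.$$

The function $e^x+e^{y-x}$ increases in $x$ for $x\ge y/2$, and it increases in $y$. Start from $x=\max\alpha_\pm$ and $y=\alpha_++\alpha_-$, and raise first $x$ and then $y$. This gives $e^{\alpha_+}+e^{\alpha_-}\le e^{\beta_+}+e^{\beta_-}$.

Apply this to the right side of (10) for $i=1,\dots,n$ in turn, conditioning on everything except $\sigma_i$. Take $u_g=2t\varphi_g(Z_i)/n$ and $v_g=2tLg(X_i)/n$, and let $w_g$ be the sum of the other terms. We obtain

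$$\mathbb Ee^{t\Xi}\le\mathbb E\exp\Big(2tL\sup_gR_n(g)\Big).\tag{11}$$

*Conclusion.* Every $g\in\mathcal G$ satisfies

$$R_n(g)\le\sum_m\epsilon_mN_m(g_m)W_m\le\Delta\max_mW_m.$$

Choose $t=p/(2L\Delta)$. By (11) and Lemma 2, $\mathbb Ee^{t\Xi}\le\sum_m\mathbb Ee^{pW_m}\le Me^{6p}$. Markov's inequality and $A\ge1$ now give

$$\mathbb P(\Xi>18L\Delta)\le Me^{6p-9p}=M^{1-3A}\le M^{-A-1}.\qquad\square$$
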